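# Learning the Truth Vector by Smoothed Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truth discovery asks for a single vector that reconciles the reports of $n$ sources of unknown reliability. Ding and Xu proved that a $(1+\epsilon)$-approximation in $\mathbb{R}^d$ can be found with constant probability in nearly linear time, provided that the spread ratio of the input is $\tilde O(\sqrt n)$. We give a short, elementary proof of this theorem. The algorithm alternates between weights and weighted means, and adds a shrinking smoothing term to each squared distance. A single inequality shows that for $n\ge 8$ every round shrinks a ball containing a global optimum. With a suitable starting point, the same argument gives a deterministic algorithm running in $O(nd\log(2/\epsilon)+d/\epsilon^6)$ time on every input.

*Keywords:* Truth Discovery, Entropy, Iterative Reweighting, Approximation Algorithm

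## 1. Introduction

When several sources describe the same objects and disagree, a plain average trusts all of them equally. Truth discovery instead estimates the answer together with the reliability of each source [1]. Each unknown is easy to compute from the other, but the joint problem is not convex. The first guarantees for it therefore relied on generating many candidate solutions and searching among them. We show that this search is unnecessary once there are eight sources.

### 1.1. Problem Formulation and Existing Approaches

Let $P=\{p_1,\dots,p_n\}$ be points in $\mathbb{R}^d$. Repetitions are allowed, but we exclude the trivial input in which all points coincide. A vector $w\in\mathbb{R}^n$ is *feasible* if $\sum_i e^{-w_i}=1$. Its entries are then positive.

**Definition 1 (Truth Discovery [1]).** *Minimize, over $x\in\mathbb{R}^d$ and feasible $w$,*
$$\operatorname{cost}(x,w)=\sum_{i=1}^n w_i\|x-p_i\|^2 .$$

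For fixed $x$, put $a_i=\|x-p_i\|^2$ and $S=\sum_i a_i$. The best weights are $\ln(S/a_i)$ (see Lemma 1), and their cost is the *entropy based geometric variance* of [2, 3],
$$F(x)=\sum_{i=1}^n a_i\ln\frac{S}{a_i}. \tag{1}$$
As in those papers, a term with $a_i=0$ counts as zero, and arithmetic operations and logarithms take unit time. We write $\mathrm{Opt}=\min F$ and call $x$ a $(1+\epsilon)$-approximation if $F(x)\le(1+\epsilon)\mathrm{Opt}$. For distinct points, the *spread ratio* is $\Delta=L_{\max}/L_{\min}$, the largest pairwise distance divided by the smallest.

**Existing approaches.** Li *et al.* [1] proposed alternating between the best weights and the best $x$, without a guarantee on the approximation ratio. The main theorem of Ding and Xu [3, Theorem 6], first published with Gao [2], states that if $\Delta=\tilde O(\sqrt n)$, then a $(1+\epsilon)$-approximation can be found with probability $\frac9{16}(1-\delta)$ in $\tilde O(nd)$ time. The hidden constant depends on $\epsilon$ and $\delta$. If moreover $d=\Omega(n^c)$ for a constant $c>0$, the time becomes $O(nd)$ [3, Corollary 1].

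Their proof groups the unknown weights by scale, samples from the groups, and builds grids in the simplices spanned by the sample means. It then compares candidates with a sublinear entropy estimator, which requires a lower bound on the entropy. Huang, Ding and Xu [4] removed the dependence on $\Delta$ by means of a range cover data structure, obtaining a randomized algorithm with nearly quadratic running time. Li, Xu and Ye [5] gave a sampling algorithm for a different, probabilistic model.

**Borrowed ideas.** Our algorithm is the iteration of [1] with a device from iteratively reweighted least squares. A decreasing smoothing term is used by Daubechies *et al.* [6], and Mukhoty *et al.* [7] tie a geometric truncation schedule to the distance from the solution. Analyzing an alternating step through relative entropy is in the spirit of Csiszár and Tusnády [8]. For $n\le7$ we use the averaging argument of Maurey [9] and Inaba *et al.* [10]. The weight bounds in Lemma 1(b) appear in [3], as does the idea of averaging all points but one, which gives a logarithmic approximation there. The new ingredients are Lemma 3, which makes the iteration converge globally, and Lemma 5.

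### 1.2. Preliminaries and Main Results

**Theorem 1.** *For every input and every $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation can be computed deterministically in $O(nd\log(2/\epsilon)+d/\epsilon^6)$ time.*

This contains both results of [3] stated above. We distinguish two cases.

- **Case 1.** $n\le7$. Enumeration suffices (Section 2).
- **Case 2.** $n\ge8$, that is, $\ln n>2$. The iteration contracts (Section 3).

Sections 2 and 3 already prove the main theorem of [3]. Section 4 removes $\Delta$ from the running time and completes Theorem 1.

We need two standard lemmas, which are proved in the Appendix. For positive weights $w$, let $W=\sum_i w_i$ and $m_w=\frac1W\sum_i w_ip_i$.

**Lemma 1.**

*(a) $F(x)$ is the infimum of $\operatorname{cost}(x,w)$ over feasible $w$, and $F$ has a global minimizer $p^*$ in the convex hull of $P$.*

*(b) If $w$ is feasible, then $W\ge n\ln n$, and at most one $w_i$ is smaller than $\ln2$.*

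**Lemma 2.** *For any finite point set with positive weights $w$, and any point $y$,*
$$\operatorname{cost}(y,w)=\operatorname{cost}(m_w,w)+W\|y-m_w\|^2 .$$

We fix $p^*$ from now on. The two parts of Lemma 1 together give
$$\mathrm{Opt}\ \ge\ \ln2\cdot\min_{l}\sum_{i\ne l}\|p^*-p_i\|^2. \tag{2}$$

## 2. A $(1+\epsilon)$-Approximation for Case 1

**Theorem 2.** *Let $k=\lceil1/\epsilon\rceil$. Among the means of $k$ input points, with repetition allowed, the best one is a $(1+\epsilon)$-approximation. For $n\le7$ it can be found in $O(d/\epsilon^6)$ time.*

*Proof.* Fix a feasible $w$. Let $z$ be the mean of $k$ independent draws, each choosing $p_i$ with probability $w_i/W$. Variances of independent draws add, so $\mathbb{E}\|z-m_w\|^2=\operatorname{cost}(m_w,w)/(kW)$. By Lemmas 1(a) and 2,
$$\mathbb{E}F(z)\le\mathbb{E}\operatorname{cost}(z,w)=\Big(1+\frac1k\Big)\operatorname{cost}(m_w,w)\le(1+\epsilon)\operatorname{cost}(p^*,w).$$
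The best mean satisfies this bound for every feasible $w$, so its value is at most $(1+\epsilon)\mathrm{Opt}$. A mean is specified by $n\le 7$ multiplicities summing to $k$. There are at most $(k+1)^6$ choices, and each is evaluated in $O(d)$ time. □

## 3. A $(1+\epsilon)$-Approximation for Case 2

**Definition 2 (Smoothed Weights).** *For $x\in\mathbb{R}^d$ and $r>0$, the smoothed weights of $(x,r)$ are*
$$w_i=\ln\frac{B}{b_i},\qquad\text{where}\quad b_i=\|x-p_i\|^2+\frac{r^2}{3},\quad B=\sum_{i=1}^n b_i .$$

These weights are feasible, since $\sum_i b_i/B=1$.

**Synopsis.** We show that the smoothed weights are within $2nr^2$ of optimal for every point in the ball of radius $r$ about $x$. On the other hand, moving a distance $\rho$ away from their weighted mean costs at least $(n\ln n)\rho^2$. If the ball contains $p^*$ and $\ln n>2$, this confines $p^*$ to a smaller ball about the weighted mean.

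### 3.1. Smoothing Lemma

We use the following inequality, valid for all real $t$:
$$\ln q(t)\ \ge\ 2t-\tfrac23t^2,\qquad\text{where } q(t)=(1+t)^2+\tfrac13t^2>0. \tag{3}$$
Indeed, the left side minus the right side vanishes at $0$, and its derivative $16t^3/(9q(t))$ has the sign of $t$.

**Lemma 3 (Smoothing Lemma).** *Let $w$ be the smoothed weights of $(x,r)$. If $\|x-y\|\le r$, then*
$$\operatorname{cost}(y,w)\le F(y)+2nr^2 .$$

*Proof.* Let $a_i=\|y-p_i\|^2$ and $S=\sum_i a_i$. Since $S\ln(B/S)\le B-S$,
$$\operatorname{cost}(y,w)-F(y)=S\ln\frac BS-\sum_i a_i\ln\frac{b_i}{a_i}\ \le\ \sum_i\Big(b_i-a_i-a_i\ln\frac{b_i}{a_i}\Big). \tag{4}$$
Fix $i$, and write $\|y-p_i\|=u$ and $\|x-p_i\|=u+h$. Then $|h|\le r$ by the triangle inequality, and
$$b_i-a_i=2uh+h^2+\tfrac13r^2 .$$
If $u>0$, then $b_i/a_i\ge q(h/u)$, so (3) gives
$$a_i\ln\frac{b_i}{a_i}\ \ge\ 2uh-\tfrac23h^2 .$$
This also holds for $u=0$, where the left side is zero. Subtracting, each term on the right of (4) is at most $\frac53h^2+\frac13r^2\le2r^2$. □

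### 3.2. The Algorithm Using the Smoothing Lemma

> **Algorithm 1.** Smoothed reweighting
>
> **Input:** $P$, $\epsilon$, a point $x$, and a radius $r>0$ with $\|x-p^*\|\le r$.
>
> 1. Compute the smoothed weights $w$ of $(x,r)$, and replace $x$ by $m_w$.
> 2. If $4nr^2\le\epsilon F(x)$, output $x$ and stop.
> 3. Replace $r^2$ by $2r^2/\ln n$, and return to Step 1.

Each round takes $O(nd)$ time.

**Lemma 4.** *Let $n\ge8$, and suppose that the initial radius satisfies $4nr^2\le K\cdot\mathrm{Opt}$ for some $K\ge1$. Then Algorithm 1 outputs a $(1+\epsilon)$-approximation within*
$$1+\left\lceil\frac{\ln(K/\epsilon)}{\ln(\frac12\ln n)}\right\rceil$$
*rounds.*

*Proof.* Suppose that $\|x-p^*\|\le r$ at the start of a round. Applying Lemmas 1, 2 and 3 in turn,
$$\begin{aligned}F(m_w)+(n\ln n)\|m_w-p^*\|^2&\le\operatorname{cost}(m_w,w)+W\|m_w-p^*\|^2\\&=\operatorname{cost}(p^*,w)\\&\le\mathrm{Opt}+2nr^2 .\end{aligned}\tag{5}$$
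Since $F(m_w)\ge\mathrm{Opt}$, we get $\|m_w-p^*\|^2\le2r^2/\ln n$. Hence $\|x-p^*\|\le r$ also holds at the start of the next round.

If the algorithm stops, then (5) gives
$$\mathrm{Opt}\ge F(x)-2nr^2\ge(1-\epsilon/2)F(x)\ge F(x)/(1+\epsilon).$$
It stops at the latest when $4nr^2\le\epsilon\,\mathrm{Opt}$. Each round divides $r^2$ by $\frac12\ln n\ge\frac12\ln8>1$, which gives the stated number of rounds. □

**Theorem 3.** *For $n\ge8$ points with spread ratio $\Delta$, a $(1+\epsilon)$-approximation can be computed deterministically in $O(nd\log(2\Delta/\epsilon))$ time.*

*Proof.* Start from $x=p_1$ and $r=\max_i\|p_1-p_i\|\le L_{\max}$. This ball contains the convex hull of $P$, and therefore $p^*$. At most one input point is at distance less than $L_{\min}/2$ from $p^*$. So (2) gives
$$\mathrm{Opt}\ge(\ln2)(n-2)L_{\min}^2/4\ge nL_{\min}^2/8,$$
and Lemma 4 applies with $K=32\Delta^2$. □

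For fixed $\epsilon$ and $\Delta=\tilde O(\sqrt n)$, Theorems 2 and 3 give running time $O(nd\log n)$ and success probability one. This proves the main theorem of [3].

## 4. Improving the Time Complexity

The spread ratio entered only through the initial ball, so it remains to choose a better one. For each index $j$, define
$$\mu_j=\frac1{n-1}\sum_{i\ne j}p_i,\qquad V_j=\sum_{i\ne j}\|p_i-\mu_j\|^2 .$$

**Lemma 5.** *If $n\ge8$, then $(n-1)\|p^*-\mu_j\|^2\le20V_j$ for every $j$.*

*Proof.* Suppose that the claim fails for some $j$. Translate and scale so that $p^*=0$ and $\|\mu_j\|=1$. Then $V_j<(n-1)/20$. Put $a_i=\|p_i\|^2$, $S=\sum_i a_i$ and $U=S-a_j$. Lemma 2 gives $U=n-1+V_j$, so
$$S\ge U\ge7\qquad\text{and}\qquad U<1.05(n-1).$$

The function $v\mapsto\|v\|^2\ln\|v\|^2$ is continuously differentiable, with gradient zero at the origin. Hence $F$ is continuously differentiable, and differentiating (1) gives
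$$0=\nabla F(0)=-2\sum_i\ln(S/a_i)\,p_i ,$$
where terms with $p_i=0$ are zero. We rearrange this as
$$(n-1)(\ln S)\,\mu_j=\sum_{i\ne j}(\ln a_i)\,p_i-\ln\Big(1+\frac U{a_j}\Big)p_j. \tag{6}$$

Applying $\ln t\le t/e$ to $t=\|p_i\|$ or to its reciprocal gives
$$\|(\ln a_i)p_i\|\le\tfrac2e\max\{1,a_i\}\le\tfrac2e(1+a_i).$$
Since $\ln(1+t^2)\le t$ for $t\ge0$, the last term of (6) has norm at most $\sqrt U$. Taking norms in (6) and dividing by $n-1\ge7$, we obtain
$$\ln7\ \le\ \frac2e\Big(1+\frac U{n-1}\Big)+\frac{\sqrt U}{n-1}\ <\ \frac{4.1}{e}+\sqrt{0.15}\ <\ 1.9 .$$
This contradicts $\ln7>1.94$. □

*Proof of Theorem 1.* Theorem 2 covers $n\le7$, so let $n\ge8$. Let $\mu$ be the mean of $P$. Since $\mu-\mu_l=(p_l-\mu)/(n-1)$, Lemma 2 gives
$$V_l=\sum_i\|p_i-\mu\|^2-\frac n{n-1}\|p_l-\mu\|^2 .$$
Choose $p_j$ farthest from $\mu$, so that $V_j=\min_lV_l$. We can compute $j$, $\mu_j$ and $V_j$ in $O(nd)$ time. By (2) and Lemma 2, $\mathrm{Opt}\ge V_j\ln2$.

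If $V_j=0$, then $\mu_j=p^*$ by Lemma 5, and we output it. Otherwise, run Algorithm 1 from $x=\mu_j$ and $r^2=20V_j/(n-1)$. This is a valid input by Lemma 5, and
$$4nr^2\le80\cdot\frac87\cdot\frac{\mathrm{Opt}}{\ln2}\le132\,\mathrm{Opt}.$$
By Lemma 4, the algorithm returns a $(1+\epsilon)$-approximation after $O(\log(2/\epsilon))$ rounds. □

**Remark 1.** The threshold $n=8$ has an explanation that the proofs do not need. At $x\notin P$, let $v_i$ be the unit vector in the direction $x-p_i$. Differentiating (1) twice and using Lemma 1(b) gives
$$\nabla^2F=2\sum_i\ln\frac S{a_i}\,I+\frac{\nabla S\,\nabla S^{\top}}{S}-4\sum_i v_iv_i^{\top}\ \succeq\ 2n(\ln n-2)I .$$
Since $F$ is continuously differentiable, it is strongly convex for all $n\ge8$. The example of non-convexity in [3] has $n=2$. Convexity can still fail for $n=7$: with four points at $1$ and three at $-1$ on the line, $F''(0)=14\ln7+\frac47-28<0$.

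## 5. Appendix

### 5.1. Proof of Lemma 1

(a) For feasible $w$, the inequality $\ln t\le t-1$ gives
$$F(x)-\operatorname{cost}(x,w)=\sum_{a_i>0}a_i\ln\frac{Se^{-w_i}}{a_i}\le\sum_{a_i>0}\big(Se^{-w_i}-a_i\big)\le0 .$$
Conversely, the weights $w_i=\ln\frac{S+n\eta}{a_i+\eta}$ are feasible for $\eta>0$, and their cost tends to $F(x)$ as $\eta\to0$.

Projecting $x$ onto the convex hull of $P$ increases no distance $\|x-p_i\|$. It therefore increases no $\operatorname{cost}(x,w)$, and so does not increase $F$. Since $F$ is continuous and the hull is compact, a global minimum is attained there.

(b) By the AM–GM inequality, $e^{-W/n}\le\frac1n\sum_i e^{-w_i}=\frac1n$. Two weights smaller than $\ln2$ would make $\sum_i e^{-w_i}>1$. □

### 5.2. Proof of Lemma 2

Expand $\|(y-m_w)+(m_w-p_i)\|^2$, multiply by $w_i$, and sum over $i$. The cross terms cancel because $\sum_i w_i(m_w-p_i)=0$. □
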